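\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{times}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\thmin}{\boldsymbol{\theta}_{\min}}
\newcommand{\thinf}{\boldsymbol{\theta}_{\infty}}
\newcommand{\Rbar}{\overline{\mathcal{R}}}
\newcommand{\Rhat}{\hat{\mathcal{R}}}
\newcommand{\sbar}{\overline{\sigma}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Index-Bias Convergence in Utility Optimal
  Scheduling with Rate Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

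\begin{document}
\maketitle

\begin{abstract}
  A gradient scheduler can be made to respect minimum rate guarantees
  by adding slowly updated biases to its scheduling indices. Kumar and
  Sundaresan proved that, as the throughput step-size and the ratio of
  the bias step-size to it tend to zero, these biases concentrate near
  the limit set of a projected ordinary differential equation (o.d.e.).
  Their proof goes through the weak convergence theory of
  two-time-scale stochastic approximation. We give a short,
  self-contained proof. Two tangent inequalities for the Lagrangian,
  summed over slots, bound the distance of the biases from the
  minimizers of the dual function on every sample path. Markov's
  inequality then gives the theorem. We assume only bounded convex rate
  regions, an ergodic channel, and a strictly concave, continuously
  differentiable utility. None of the four additional conditions in the
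  original theorem is needed. In particular, the proof covers
  polyhedral average rate regions, a case that was left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A slice of a 5G network may promise minimum throughputs to some of its
users, and it falls to the base station scheduler to keep this promise.
The usual scheduler maintains an exponentially weighted moving average
(EWMA) of the rates given to each user equipment (UE). In each slot it
maximizes a weighted sum of rates, with the marginal utilities at these
averages as the weights.

Kumar and Sundaresan~\cite{KS} add to each weight an
\emph{index-bias}, which grows while the UE's EWMA throughput is below
its guarantee and shrinks while it is above. The biases are updated much
more slowly than the averages, and are meant to estimate the Lagrange
multipliers of the guarantees. Their main result
\cite[Theorem~1]{KS} says that, after a transient, the biases stay for a
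long time, with high probability, near the limit set of an o.d.e. The
purpose of this paper is to prove that theorem by elementary means.

\subsection{Related Literature}

Gradient scheduling without guarantees was analyzed through o.d.e.s and
fluid limits in \cite{AS,KW,Sto}. Stolyar's greedy primal-dual
algorithm~\cite{GPD} handles constraints by means of queues, and
Mandelli et al.~\cite{MABK} use queue-like token counters for network
slicing. In both, one step-size governs the averages and the biases.

The proof in \cite{KS} is the only one we know for the theorem
considered here. It checks the six hypotheses of a general theorem of
Kushner and Yin \cite[Theorem~8.6.1]{KY}, which is itself proved by weak
convergence methods. The checks include continuity of the mean scheduled
rate and global asymptotic stability of a second, faster o.d.e. A
finite-time analysis of a modified algorithm, with periodic bias
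updates, is announced in \cite{Shiv}. Singh, Borkar, and
Moulines~\cite{SBM} give finite-time bounds for projected
two-time-scale recursions. They assume decreasing step-sizes, a finite
Markov chain, and a contractive averaged fast map, so their results do
not cover the present setting.

Closest to our method are the analyses of Neely~\cite{Neely} and Wei and
Neely~\cite{WN}, who treat the scheduler as a Frank--Wolfe iteration and
telescope the utility of the EWMA. For i.i.d.\ channels and Lipschitz
gradients they bound the utility of time averages; in \cite{WN},
constraints are enforced by queues fed with the slot rates. We borrow
this telescoping step. Our other ingredients also have precedents. A
Lyapunov function that combines the Lagrangian with the squared distance
to an optimal multiplier appears in \cite{GPD}. Weighting the fast part
of a Lyapunov function by the ratio of the step-sizes is a singular
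perturbation device; see \cite{Doan}. The link between queue lengths and
dual subgradient descent is developed in \cite{HN,VL}. Shifting time
indices is a standard way to handle dependent noise; see \cite{DAJJ}.

\subsection{Contributions and Outline}

Our contribution is a single sample path inequality
(Lemma~\ref{lem:path}), from which the theorem follows directly. The
saving comes from never having to show that the throughputs track a
moving equilibrium: the effect of their lag on the biases is bounded by
a telescoping sum and a channel noise term. We therefore need no
stability analysis of the fast o.d.e., no tightness or limit process,
and no theorem on stochastic approximation.

The theorem in \cite{KS} is stated under four conditions:
(i)~a compact channel state space; (ii)~strict convexity of the averaged
rate regions; (iii)~continuity of the maximizers of linear functions
over these regions; and (iv)~a cap on the biases that exceeds the
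optimal multipliers. Theorem~\ref{thm:main} has the same conclusion, in
the same model, without any of them. Like the original, it is a
statement about the index-biases.

Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the
algorithm. The whole proof is in Section~\ref{sec:main}.
Section~\ref{sec:rest}, which the proof does not use, identifies the
limit set and rules out the limit cycles that \cite{KS} left as a
possibility.

\section{System Model, Notation, \& Problem Definition}
\label{sec:model}

We use the model of \cite{KS}. One base station serves $M$ UEs in slots
$k = 0, 1, \ldots$. Bold letters are vectors in $\mathbb{R}^M$, their
integer subscripts are slot indices, and $\|\cdot\|$ is the Euclidean
norm.

\begin{description}
\item[$S_k$:] The channel state in slot $k$, seen by the scheduler. The
  process $\{S_k\}$ is ergodic (Condition~\ref{cond:erg}), with
  stationary law $\pi$. Its law does not depend on the scheduler or on
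  the step-sizes.

\item[$\mathcal{R}_s$:] The rate vectors available in state $s$: a
  nonempty compact convex subset of $\Rhat = [0,\hat r]^M$, depending
  measurably on $s$.

\item[$\Rbar$:] The average rate region $\int \mathcal{R}_s\,\pi(ds)$,
  that is, the compact convex set of $\pi$-means of measurable
  selections from the $\mathcal{R}_s$.

\item[$U$:] The utility, strictly concave and continuously
  differentiable on $\Rhat$.

\item[$\thmin$:] The vector of guaranteed rates.

\item[$H$:] The box $[0,\nu_{\max}]^M$ of permitted index-biases.

\item[$W$:] The compact set $\nabla U(\Rhat) + H$ of possible scheduling
  weights.
\end{description}

\noindent
The \emph{optimization problem} behind the scheduler is
\begin{equation}
  \label{eq:primal}
  \max\{U(\br) : \br \in \Rbar,\ \br \geq \thmin\}.
\end{equation}

The channel enters our proof only through the support functions
\[
  \sigma_s(\bw) = \max_{\br \in \mathcal{R}_s} \bw\cdot\br, \qquad
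  \sbar(\bw) = \max_{\br \in \Rbar} \bw\cdot\br .
\]
Maximizing state by state shows that
$\sbar(\bw) = \int \sigma_s(\bw)\,\pi(ds)$. Define the \emph{channel
noise}
\[
  e_k(\bw) = \sigma_{S_k}(\bw) - \sbar(\bw).
\]
Whatever the shape of the rate regions, the functions $e_k$ are
Lipschitz with constant $2\hat r\sqrt{M}$, and are uniformly bounded on
$W$. Ergodicity is used only through the following weak law of large
numbers.

\begin{condition}[Ergodic channel]
  \label{cond:erg}
  For each $\bw \in W$,
  \[
    \lim_{n,m\to\infty}
    \E\,\Big|\frac1m \sum_{k=n}^{n+m-1} e_k(\bw)\Big| = 0 .
  \]
\end{condition}

This is no stronger than the ergodicity that \cite{KS} uses for its
Markov channel. It holds for every positive Harris recurrent chain, with
any initial law, and for every stationary ergodic process. The Appendix
contains these routine checks.

\section{Scheduling with Rate Guarantees}
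\label{sec:alg}

\subsection{The algorithm}

Fix step-sizes $0 < b \leq a \leq 1$, initial throughputs
$\bth_0 \in \Rhat$, and initial biases $\bnu_0 \in H$. In slot $k$, the
algorithm of \cite{KS} forms the weights
$\bw_k = \nabla U(\bth_k) + \bnu_k$ and sets
\begin{align}
  \br_k &\in \arg\max_{\br \in \mathcal{R}_{S_k}} \bw_k\cdot\br,
  \label{eq:sched}\\
  \bth_{k+1} &= \bth_k + a(\br_k - \bth_k), \label{eq:ewma}\\
  \bnu_{k+1} &= \Pi_H\big(\bnu_k + b(\thmin - \bth_k)\big).
  \label{eq:bias}
\end{align}
Here $\Pi_H$ clips each coordinate to $[0,\nu_{\max}]$, and ties in
\eqref{eq:sched} are broken in any measurable way. For all $k$ we have
$\bth_k \in \Rhat$ and $\bw_k \in W$. The biases are interpolated on the
slow time-scale by
\[
  \hat{\bnu}(t) = \bnu_{\lfloor t/b\rfloor}, \qquad t \geq 0 .
\]
The dependence of the iterates on $(a,b)$ is left implicit.

\subsection{The dual function and the index-bias o.d.e.}

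The Lagrangian and the dual function of \eqref{eq:primal} are
\begin{align*}
  \ell(\bth,\bnu) &= U(\bth) + \bnu\cdot(\bth - \thmin),\\
  D(\bnu) &= \max_{\br \in \Rbar} \ell(\br,\bnu).
\end{align*}
By strict concavity the maximum is attained at a unique point,
$\thinf(\bnu)$. If $\bnu' \to \bnu$, every limit point of
$\thinf(\bnu')$ maximizes $\ell(\cdot,\bnu)$ over the compact set
$\Rbar$. Hence $\thinf$ and $D$ are continuous. For $\bnu \in H$, put
\begin{gather*}
  G(\bnu) = D(\bnu) - \min_H D, \qquad
  N = \{\bmu \in H : G(\bmu) = 0\},\\
  d(\bnu) = \min_{\bmu \in N}\|\bnu - \bmu\| .
\end{gather*}
The set $N$ is nonempty and compact.

The theorem of \cite{KS} refers to the following projected o.d.e.\ on
$H$:
\begin{equation}
  \label{eq:ode}
  \dot{\bnu} = \thmin - \thinf(\bnu) + \bxi, \qquad
  \bxi \in -C(\bnu).
\end{equation}
Here $C(\bnu)$ is the outward normal cone, consisting of the vectors
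$\bu$ with $\bu\cdot(\bnu' - \bnu) \leq 0$ for all $\bnu' \in H$. The
\emph{limit set} $L$ consists of the limit points, as $t \to \infty$, of
all solutions of \eqref{eq:ode}. Its $\delta$-neighborhood is
$L^{(\delta)}$.

\section{Convergence Analysis}
\label{sec:conv}

\subsection{Outline of the convergence analysis}

The points of $N$ are rest points of \eqref{eq:ode}, so it suffices to
show that $d(\bnu_k)$ becomes small and stays small. If $\bth_k$ were
equal to $\thinf(\bnu_k)$, then \eqref{eq:bias} would be projected
gradient descent on $D$, and $d(\bnu_k)^2$ would fall by at least about
$2bG(\bnu_k)$ in each slot. We show that, up to channel noise and small
errors, the shortfall from this decrease is at most $2b/a$ times the
increment of a bounded sequence. These increments contribute $O(b/a)$ in
total, over any number of slots.

\subsection{Main result on convergence with rate guarantees}
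\label{sec:main}

The first lemma is the only point at which the proof meets the o.d.e.

\begin{lemma}
  \label{lem:rest}
  $N \subset L$.
\end{lemma}

\begin{IEEEproof}
  Let $\bmu \in N$ and $\bnu \in H$. The inequality
  $D(\bmu) \geq \ell(\thinf(\bnu),\bmu)$ can be written as
  \begin{equation}
    \label{eq:subgrad}
    (\bnu - \bmu)\cdot(\thmin - \thinf(\bnu)) \leq -G(\bnu) \leq 0 .
  \end{equation}
  Replace $\bnu$ by $\bmu + h(\bnu - \bmu)$, divide by $h$, and let
  $h \downarrow 0$. This gives $\thmin - \thinf(\bmu) \in C(\bmu)$, so
  the constant path at $\bmu$ solves \eqref{eq:ode}.
\end{IEEEproof}

Next we average the noise over $m = \lceil a^{-1/2}\rceil$ slots. This
window is long for the channel, but short for both iterates. Define
\[
  Y_k = \max_{\bw \in W}
  \Big|\frac1m \sum_{l=0}^{m-1} e_{k+l}(\bw)\Big|,
  \quad
  \eta_a = a + \sup_{k \geq 1/a} \E\, Y_k .
\]
Note that $\eta_a$ is positive and does not depend on $b$.

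\begin{lemma}
  \label{lem:noise}
  Under Condition~\ref{cond:erg}, $\eta_a \to 0$ as $a \to 0$.
\end{lemma}

\begin{IEEEproof}
  Restricting the maximum in $Y_k$ to a finite $\varepsilon$-net of $W$
  changes it by at most $2\hat r\sqrt{M}\,\varepsilon$. Apply
  Condition~\ref{cond:erg} at each point of the net, and then let
  $\varepsilon \to 0$.
\end{IEEEproof}

The main step involves no probability.

\begin{lemma}
  \label{lem:path}
  There are nonrandom numbers $\epsilon = \epsilon(a,b) \geq 0$, tending
  to $0$ as $a \to 0$ and $b/a \to 0$, such that on every sample path,
  for all $0 \leq i \leq j$,
  \begin{multline}
    \label{eq:path}
    d(\bnu_j)^2 + 2b\sum_{k=i}^{j-1} G(\bnu_k) \\
    \leq d(\bnu_i)^2 + 4b\sum_{k=i}^{j-1} Y_k
      + \epsilon\,\big(1 + b(j-i)\big).
  \end{multline}
\end{lemma}

\begin{IEEEproof}
  Let $\bmu$ be a point of $N$ nearest to $\bnu_i$, and let
  $\bv = \nabla U(\thinf(\bmu)) + \bmu \in W$. The first order condition
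  for the maximizer $\thinf(\bmu)$ says that
  $\bv\cdot\thinf(\bmu) = \sbar(\bv)$.

  A concave function lies below its tangent planes. Apply this to
  $\ell(\cdot,\bnu_k)$ with the tangent at $\bth_k$, and maximize over
  $\Rbar$. Apply it also to $\ell(\cdot,\bmu)$ with the tangent at
  $\thinf(\bmu)$. The results are
  \begin{align*}
    D(\bnu_k) &\leq \ell(\bth_k,\bnu_k) + \sbar(\bw_k)
                    - \bw_k\cdot\bth_k,\\
    \ell(\bth_k,\bmu) &\leq D(\bmu) + \bv\cdot\bth_k - \sbar(\bv).
  \end{align*}
  By \eqref{eq:sched}, $\sbar(\bw_k) = \bw_k\cdot\br_k - e_k(\bw_k)$ and
  $\sbar(\bv) \geq \bv\cdot\br_k - e_k(\bv)$. Adding the two tangent
  inequalities therefore gives
  \begin{multline}
    \label{eq:slot}
    G(\bnu_k) + (\bnu_k - \bmu)\cdot(\thmin - \bth_k) \\
    \leq (\bw_k - \bv)\cdot(\br_k - \bth_k) + e_k(\bv) - e_k(\bw_k).
  \end{multline}
  We multiply \eqref{eq:slot} by $2b$ and sum. Below, $\sum_k$ runs over
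  $i \leq k < j$, and $h = b(j-i)$. The symbols $O(\cdot)$ and
  $o(\cdot)$ refer to $a \to 0$, $b/a \to 0$. They are uniform in the
  sample path, the indices, and $\bmu$, because $\Rhat$ and $H$ are
  compact and $\nabla U$ is uniformly continuous.

  \emph{The bias term.} Clipping does not increase the distance to
  $\bmu$, so \eqref{eq:bias} gives
  \begin{multline*}
    \|\bnu_{k+1} - \bmu\|^2 - \|\bnu_k - \bmu\|^2 \\
    \leq 2b\,(\bnu_k - \bmu)\cdot(\thmin - \bth_k) + O(b^2).
  \end{multline*}
  By the choice of $\bmu$, summing yields
  \begin{multline}
    \label{eq:slow}
    d(\bnu_j)^2 - d(\bnu_i)^2 \\
    \leq 2b\sum_k (\bnu_k - \bmu)\cdot(\thmin - \bth_k) + O(b)\,h .
  \end{multline}

  \emph{The throughput term.} The sequence
  $\Phi_k = U(\bth_k) + (\bnu_k - \bv)\cdot\bth_k$ is bounded. By
  \eqref{eq:ewma}, the mean value theorem, and
  $\bnu_{k+1} - \bnu_k = O(b) = o(a)$,
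  \[
    \Phi_{k+1} - \Phi_k = a\,(\bw_k - \bv)\cdot(\br_k - \bth_k) + o(a).
  \]
  Multiplying by $2b/a$ and summing yields
  \begin{equation}
    \label{eq:fast}
    2b\sum_k (\bw_k - \bv)\cdot(\br_k - \bth_k) = O(b/a) + o(1)\,h .
  \end{equation}

  \emph{The noise terms.} Let $\bu_k$ stand either for $\bw_k$ or for
  the constant $\bv$. In $m$ slots the iterates move by
  $O(am) = O(\sqrt a)$, so $\bu_{k+l} = \bu_k + o(1)$ for
  $0 \leq l < m$. Shifting the range of a sum of bounded terms by
  $l < m$ changes the sum by $O(m)$. Hence
  \begin{align*}
    \sum_k e_k(\bu_k)
    &= \sum_k e_{k+l}(\bu_{k+l}) + O(m)\\
    &= \sum_k \big(e_{k+l}(\bu_k) + o(1)\big) + O(m).
  \end{align*}
  Averaging over $0 \leq l < m$ and using $bm = O(\sqrt a)$ yields
  \begin{equation}
    \label{eq:noise}
    2b\,\Big|\sum_k e_k(\bu_k)\Big|
    \leq 2b\sum_k Y_k + o(1)\,h + O(\sqrt a).
  \end{equation}

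  Inserting \eqref{eq:slow}, \eqref{eq:fast}, and both cases of
  \eqref{eq:noise} into the summed form of \eqref{eq:slot} proves
  \eqref{eq:path}.
\end{IEEEproof}

We now obtain the main result. Its conclusion \eqref{eq:limit} is that
of \cite[Theorem~1]{KS}.

\begin{theorem}
  \label{thm:main}
  Consider the algorithm \eqref{eq:sched}--\eqref{eq:bias} in the model
  of Section~\ref{sec:model}, with Condition~\ref{cond:erg}. For each
  $\delta > 0$ there is a constant $K$ such that, whenever
  $a \leq 1/K$, $b/a \leq 1/K$, $t_0 \geq K$, and $T \geq 0$,
  \begin{equation}
    \label{eq:bound}
    P\Big\{\max_{0 \leq t \leq T} d\big(\hat{\bnu}(t_0 + t)\big)
      \geq \delta\Big\} \leq K(T+1)\,\eta_a .
  \end{equation}
  Moreover, $T_a = \eta_a^{-1/2}$ tends to infinity as $a \to 0$, and
  for any integers $q_a$ with $aq_a \to \infty$ and every $\delta > 0$,
  \begin{multline}
    \label{eq:limit}
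    \lim_{\substack{a \to 0\\ b/a \to 0}}
    P\big\{\hat{\bnu}(aq_a + t) \notin L^{(\delta)} \\
      \text{ for some } t \in [0,T_a]\big\} = 0 .
  \end{multline}
\end{theorem}

\begin{IEEEproof}
  We may assume $\delta \leq 1$. Since $G$ is continuous on the compact
  set $H$ and vanishes only on $N$, there is a $\gamma > 0$ such that
  $G(\bnu) \leq \gamma$ implies $d(\bnu) \leq \delta/2$. Put
  \[
    \tau = \frac{M\nu_{\max}^2 + 1}{2\gamma}, \qquad
    n = \lceil \tau/b\rceil,
  \]
  so that $\tau \leq bn \leq \tau + 1$. Choose
  $K \geq 16(\tau+2)/\delta^2$ so large that
  $\epsilon(a,b)(\tau + 2) \leq \delta^2/4$ whenever
  $a,\, b/a \leq 1/K$.

  The event in \eqref{eq:bound} concerns the slots $j$ from
  $j_0 = \lfloor t_0/b\rfloor$ to $j_1 = \lfloor (t_0+T)/b\rfloor$. Since
  $t_0 \geq \tau + 3$, we have $j_0 - n \geq 1/b \geq 1/a$. Thus
  \[
    Z = 4b\sum_{k=j_0-n}^{j_1-1} Y_k
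    \quad\text{has}\quad
    \E\, Z \leq 4(T + \tau + 2)\,\eta_a .
  \]
  By Markov's inequality, $P\{Z > \delta^2/4\} \leq K(T+1)\,\eta_a$.

  Suppose that $Z \leq \delta^2/4$, and let $j_0 \leq j \leq j_1$. For
  $j - n \leq i \leq j$, Lemma~\ref{lem:path} gives
  \begin{equation}
    \label{eq:twice}
    d(\bnu_j)^2 + 2b\sum_{k=i}^{j-1} G(\bnu_k)
    \leq d(\bnu_i)^2 + \delta^2/2 .
  \end{equation}
  We use this twice. First take $i = j - n$. The right side is at most
  $M\nu_{\max}^2 + 1 \leq 2bn\gamma$, so one of the $n$ slots $k$ in the
  sum has $G(\bnu_k) \leq \gamma$, and hence $d(\bnu_k) \leq \delta/2$.
  Now take $i$ to be that slot. As $G \geq 0$, we get
  $d(\bnu_j)^2 \leq 3\delta^2/4 < \delta^2$. This proves
  \eqref{eq:bound}.

  Finally, put $t_0 = aq_a$ and $T = T_a$. Lemma~\ref{lem:noise} gives
  $T_a \to \infty$ and $(T_a + 1)\eta_a \to 0$. By
  Lemma~\ref{lem:rest}, $d(\bnu) < \delta$ implies
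  $\bnu \in L^{(\delta)}$. So \eqref{eq:limit} follows from
  \eqref{eq:bound}.
\end{IEEEproof}

The same $T_a$ serves for every $\delta$, every $q_a$, and all initial
values of the iterates, however slowly $b/a$ tends to zero.

\subsection{Rest points and the optimum solution}
\label{sec:rest}

\emph{There are no limit cycles.} This follows from the classical
argument for convex gradient flows (cf.\ \cite{Bruck}). Let $\bnu(t)$
solve \eqref{eq:ode}, and let $\bmu \in N$. The definition of the normal
cone gives $\bxi\cdot(\bnu - \bmu) \leq 0$, so by \eqref{eq:subgrad},
\[
  \frac{d}{dt}\|\bnu(t) - \bmu\|^2 \leq -2G(\bnu(t))
  \quad\text{for almost all } t .
\]
Hence $G(\bnu(t))$ is integrable, and the path has a limit point
$\bmu' \in N$. The distance to $\bmu'$ is nonincreasing, so
$\bnu(t) \to \bmu'$. With Lemma~\ref{lem:rest}, this shows that $L = N$.

\emph{The limit points are Lagrange multipliers.} Suppose now, as in
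\cite{KS}, that \eqref{eq:primal} is feasible, with solution $\bth^*$,
and that $H$ contains a Lagrange multiplier, that is, a $\bmu \geq 0$
with $D(\bmu) = U(\bth^*)$. For every $\bnu \geq 0$,
\[
  D(\bnu) \geq \ell(\bth^*,\bnu) \geq U(\bth^*).
\]
So $L = N$ is exactly the set of Lagrange multipliers in $H$. At each of
them both inequalities are equalities, and hence $\thinf$ takes the value
$\bth^*$ there.

\emph{A polyhedral example.} One simulation in \cite{KS} that its proof
does not cover has two UEs, served one at a time, and two equally likely
channel states with rates $(400,100)$ and $(300,200)$. Each UE has
utility $\ln(1+r)$, and $\thmin = (0,120)$. The point $(120,120)$ lies
inside the edge of $\Rbar$ from $(200,100)$ to $(0,150)$, whose normal is
$(1,4)$, and
\[
  \nabla U(120,120) + (0,\,3/121) = (1,4)/121 .
\]
Thus $\bth^* = (120,120)$, and $(0,\,3/121)$ is the unique multiplier.
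For an ergodic channel and $\nu_{\max} \geq 3/121$,
Theorem~\ref{thm:main} shows that the biases concentrate at this point.

\section{Conclusion}

For bounded convex rate regions, an ergodic channel, and a strictly
concave, continuously differentiable utility, the convergence theorem of
Kumar and Sundaresan follows by summing the one-slot inequality
\eqref{eq:slot}. The argument uses the value of the scheduler's
maximization, which is always Lipschitz in the weights. It never uses
continuity of the maximizing rate vector. This is why polyhedral rate
regions and arbitrary tie-breaking require no extra work.

\section*{Appendix}

\subsection*{Forms of ergodicity that imply Condition~\ref{cond:erg}}

Fix $\bw = \nabla U(\bth) + \bnu \in W$, write $e_k = e_k(\bw)$, and let
$B$ be a bound on $|e_k|$.

\emph{The form used in \cite{KS}.} In the verification of hypothesis
A8.6.3 there, ergodicity is used as follows. With $(\bth,\bnu)$ frozen,
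the average scheduled rate over slots $n,\ldots,n+m-1$ has a conditional
mean, given the past, that tends in probability to the stationary mean
rate as $n,m \to \infty$. Taking the inner product with $\bw$ and using
bounded convergence, we get
\[
  \rho(n,m) := \E\,\Big|\frac1m\sum_{k=n}^{n+m-1}
    \E[e_k \mid S_0,\ldots,S_{n-1}]\Big| \to 0 .
\]
Given $\varepsilon > 0$, choose $l_0$ such that $\rho \leq \varepsilon$
when both arguments are at least $l_0$. Expand the square below, and
condition each cross term on the channel states up to its earlier index.
For $n \geq l_0$,
\begin{align*}
  &\E\Big(\frac1m\sum_{k=n}^{n+m-1} e_k\Big)^2 \\
  &\quad\leq \frac{B^2}{m}
     + \frac{2B}{m^2}\sum_{l=1}^{m-1} l\,\rho(n+m-l,\,l)\\
  &\quad\leq \frac{B^2}{m} + \frac{B^2 l_0^2}{m^2} + B\varepsilon .
\end{align*}
Condition~\ref{cond:erg} follows.

\emph{Positive Harris recurrent chains.} These include all finite
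irreducible chains. Let $p$ be the period. We use two standard facts
\cite[Chapters~13 and~17]{MT}. From every initial state, time averages of
a bounded function converge almost surely to its $\pi$-mean. From every
initial law, the average $\lambda_n$ of the laws of
$S_n,\ldots,S_{n+p-1}$ converges to $\pi$ in total variation. By the
first fact,
\[
  g_m(s) := \E\Big[\,\Big|\frac1m\sum_{k=0}^{m-1} e_k\Big|
    \;\Big|\; S_0 = s\Big] \to 0,
\]
and $0 \leq g_m \leq B$. Shifting a window of length $m$ by fewer than
$p$ slots changes its average by at most $2Bp/m$. By the Markov property,
the expectation in Condition~\ref{cond:erg} is therefore at most
$2Bp/m + \int g_m\,d\lambda_n$. This tends to zero by the second fact and
bounded convergence.

\emph{Stationary ergodic processes.} Here the expectation in
Condition~\ref{cond:erg} does not depend on $n$, and tends to zero by the
mean ergodic theorem.

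\end{document}
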